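# SAME PROXY, DIFFERENT TEACHERS: HOW COVARIANCE ERROR SETS THE LABEL COST OF GAUSSIAN ACTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Refactorizing a low-rank adapter can perturb its acquisition covariance arbitrarily little and still make the posterior-variance rule waste a constant fraction of the pool. We determine how much of this loss is unavoidable. We consider Gaussian pools of size $N$ with prior and noise variances at most one. Risk is averaged over the pool, the learner is correctly specified, and the selector knows the covariance within a factor $1\pm\delta$, where $\delta\le1/4$. When $t$ exceeds a constant multiple of $k$, one deterministic choice of $t$ labels comes within risk $O(\delta^4k/t)$ of the best $k$ labels, simultaneously for every compatible covariance. For $t$ up to order $\delta^2\sqrt{Nk}$, no randomized or label-adaptive rule improves this rate. With unit prior variances and unit noise, the minimax label-cost ratio for reaching a risk target is $\Theta(1+\delta^2\sqrt N)$. One efficiently computable purchase order attains it without knowing $\delta$, the budget or the target. In the same setting, exact minimization of the proxy's prediction risk has the worse rate $\Theta(\delta^4\sqrt{k/t})$. Spending half of the budget uniformly at random restores the optimal excess risk in expectation.

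## 1 INTRODUCTION

A selector rarely knows the covariance of the task whose labels it buys. It works with a proxy, such as a Gram of adapter gradients. How accurate must that proxy be?

Anonymous (2026) shows that the answer can be severe. Rescaling the factors of a rank-one LoRA update (Hu et al., 2022) changes their Gram by a factor $1\pm\delta$, with $\delta$ arbitrarily small. The maximum-variance rule then needs more than $N/8$ labels for a target that one label reaches. In that example, greedy reduction of the proxy's pool risk repairs the failure.

A factorization-independent Gram makes purchases reproducible, but it is still a proxy for the task. The example therefore leaves open whether any rule turns accurate covariance into near-optimal label cost, and whether a predictive objective is enough.

We answer both questions up to absolute constants, in the Gaussian model of that paper with $\delta\le1/4$. At equal budgets, covariance error can cost order $\delta$ in risk. After a constant-factor increase in budget, it costs only order $\delta^4$. The minimax excess risk of $t$ labels over the best $k$ is then $\Theta(\delta^4k/t)$ until $t$ reaches order $\delta^2\sqrt{Nk}$ (Theorem 1). This holds uniformly over noise variances in $[0,1]$.

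For unit prior variances and unit noise, the resulting label-cost ratio is $\Theta(1+\delta^2\sqrt N)$ (Theorem 2). A bounded ratio is thus possible exactly when $\delta=O(N^{-1/4})$. By comparison, the variance rule has ratio $\Omega(N)$ even when $\delta$ is of order $N^{-2}$.

A predictive objective alone does not attain these rates, even when optimized exactly (Theorem 3). It can spend its budget on correlations that exist only in the proxy. Our rule also buys information about the leading directions of the remaining uncertainty.

## 2 Proxies and Data Selection

### 2.1 From covariance accuracy to label cost

The latent means on a pool $[N]$ are $f\sim\mathcal N(0,C)$. Purchasing $i$ reveals $f_i$ plus independent Gaussian noise of variance $\sigma^2\in[0,1]$. Each label can be bought once. For a covariance $M$, let $M_S$ be its posterior covariance after purchases $S$, and put

$$T_M(S)=\operatorname{tr}M_S,\qquad R_C(S)=T_C(S)/N,\qquad R_C^*(k)=\min_{|O|\le k}R_C(O).$$

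As in Anonymous (2026), a correctly specified Bayesian learner makes the predictions, so that only acquisition is being compared.

The selector receives a proxy $K$. We call $(K,C)$ **$\delta$-accurate** if both matrices are positive semidefinite, both have diagonal entries at most one, and

$$(1-\delta)C\preceq K\preceq(1+\delta)C .$$

Throughout, $0\le\delta\le1/4$. Conditioning preserves accuracy, so a common history can be absorbed into the pair.

A *rule* chooses purchases from $K$, its own randomness and the labels already seen. Its risk is $\mathbb E R_C(S)$. For an attainable target $\tau<R_C(\varnothing)$, its *cost* is the first budget at which its risk is at most $\tau$. The oracle cost is

$$k^*(\tau)=\min\{k:R^*_C(k)\le\tau\}.$$

The symbols $\lesssim$, $O$ and $\Theta$ hide absolute constants, and $c_0$ is a sufficiently large absolute constant.

### 2.2 Refactorization realizes every accurate pair

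**Proposition 1 (rank-one realization).** Let $\delta>0$, and let $(K,C)$ be $\delta$-accurate with unit diagonals. There is a rank-one LoRA regression task with a realizable Gaussian teacher of covariance $C$ such that:

- the normalized gradient Gram at balanced factors $(B,A)$ is $C$;
- the normalized gradient Gram at $(cB,A/c)$ is $K$, where $c^4=(1+\delta)/(1-\delta)$.

Our lower bounds use unit diagonals. They therefore arise from one scalar refactorization, for every selector whose only description of the pool is the stored Gram. Appendix A.7 gives the proof.

## 3 How Covariance Error Sets Label Cost

### 3.1 Excess risk is of fourth order

**Theorem 1 (minimax excess risk).** Let $\sigma\in[0,1]$ and $1\le k\le N$.

**(a)** For $t\ge c_0k$, there is a set $S$ of at most $t$ labels, determined by $(K,\sigma,k,t)$, such that for every $\delta\le1/4$ and every $\delta$-accurate pair $(K,C)$,

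$$R_C(S)-R^*_C(k)\lesssim\delta^4k/t .$$

**(b)** For $k\le t\le2^{-10}\delta^2\sqrt{Nk}$, there is a unit-diagonal $K$ with the following property. For every rule buying at most $t$ labels, some unit-diagonal $C$ makes $(K,C)$ $\delta$-accurate and

$$\mathbb E R_C(S)-R^*_C(k)\ge2^{-16}\delta^4k/t .$$

The rule may know $\delta$, $k$ and $t$.

**Why the fourth power appears.** Divide the pool into $k$ groups, each with a shared coefficient. Ordinary inputs load on it with weight $\sqrt a$. The proxy's error can conceal one *hub* per group, with loading of order $\delta$. Buying the hubs lowers risk by order $\delta^2a$. Buying $t$ ordinary labels lowers the shared part of the risk by order $a^2t/k$.

The hubs remain better until $a$ is of order $\delta^2k/t$, where their advantage is of order $\delta^4k/t$. Private information contributes a further $t/N$, which closes the gap at $t\asymp\delta^2\sqrt{Nk}$. Part (a) shows that no covariance structure is worse than this one.

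**Some extra budget is necessary.** Let $K$ have two independent groups of size $N/2\ge2$, each with correlation $1/2$. Let $C$ raise the correlation in an unknown group by $\delta/4$. At $t=k=1$, any rule chooses the wrong group with probability at least $1/2$ in one of the two cases. Its excess risk is then of order $\delta$.

### 3.2 One order for every target

**Theorem 2 (minimax label cost).** Let $\sigma=1$. There is a deterministic order of the pool, determined by $K$ alone, with the following properties for every $\delta\le1/4$ and every $\delta$-accurate pair $(K,C)$.

**(a)** For all $k\ge1$ and $t\ge c_0k$, its first $t$ labels have risk at most $R^*_C(k)+O(\delta^4k/t)$.

**(b)** For every attainable $\tau<R_C(\varnothing)$, with $k=k^*(\tau)$ and $\Delta=R_C(\varnothing)-\tau$,

$$\operatorname{cost}(\tau)\lesssim\min\left\{\frac{k+\delta^2\sqrt{Nk}}{\tau^2},\ \frac k\Delta+\frac{\delta^4k^2}{\Delta^2}\right\}.$$

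**(c)** If $C$ has unit diagonal, then at every such target

$$\operatorname{cost}(\tau)\lesssim(1+\delta^2\sqrt N)\,k^*(\tau).$$

Conversely, for every rule and every $k\le N$, there are a unit-diagonal $\delta$-accurate pair and a target $\tau\ge1/3$ with $k^*(\tau)\le k$ and $\operatorname{cost}(\tau)\gtrsim k+\delta^2\sqrt{Nk}$. In particular, the ratio in (c) is optimal.

For rational $K$, computing the order takes polynomially many real operations in the input length and $O(\log N)$ eigendecompositions.

The second bound in (b) does not involve $N$. In Theorem 2 of Anonymous (2026), one label achieves an improvement $\Delta>1/16$. Our order needs $O(1)$ labels on every accurate pair with that property.

## 4 Choosing Labels from an Imperfect Covariance

### 4.1 Stabilize, then spread

Write $g_M(D\mid S)=T_M(S)-T_M(S\cup D)$ for the gain from adding $D$. A pair $S^\circ\subseteq S$ is **$(k,\varepsilon)$-stable** if

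$$g_K(O\mid S^\circ)\le\varepsilon\,[T_K(O)-T_K(S)]\qquad\text{for every }|O|\le k .$$

Under the proxy, a competitor can add only a small fraction of the margin by which it already loses.

We construct stable pairs in two ways (Appendix A.4). An exchange procedure is efficient at unit noise and handles all $k$ at once. Repeated exhaustive search over $k$-sets works at every noise level.

The second step is **spreading** with parameter $n$. It takes the leading eigenspaces of $K_{S^\circ}$ of dimensions $1,2,4,\ldots$, up to about $n$. Using at most $8n$ labels, it brings the variance in every one of them below the bound guaranteed on average by $n$ uniform purchases (Appendix A.2).

**Proposition 2 (stability and spreading suffice).** There is an absolute $\varepsilon_0>0$ with the following property. Let $k\le n\le N$. Let $S^\circ\subseteq S$ be $(k,\varepsilon)$-stable, with $\varepsilon\le\varepsilon_0$ and $|S|\le11n$. Let $S'$ be the union of $S$ and the labels obtained by spreading from $S^\circ$. Then every $\delta$-accurate pair $(K,C)$ satisfies

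$$R_C(S')-R^*_C(k)\lesssim\delta^4(\varepsilon+k/n).$$

The same bound holds in expectation if spreading is replaced by $n$ uniform purchases outside $S^\circ$.

**Why the two steps fit together.** Stability controls the advantages that are visible in the proxy. A concealed advantage has size at most about $\delta^2L$, where $L$ is the sum of the $k$ largest remaining eigenvalues.

If $L\lesssim\delta^2Nk/n$, this advantage is already small enough. Otherwise, spreading explains at least a $12\delta^2$ fraction of the leading variance. That correlation is too large for an error of size $\delta$ to erase. Its true gain pays for the concealed advantage, although the selector never finds the labels responsible for it.

### 4.2 From batches to a purchase order

The order in Theorem 2 runs phases $n=1,2,4,\ldots$ until the pool is exhausted. Each phase keeps all earlier purchases and does the following:

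1. Buy $n$ labels chosen by exchange.
2. Spread from the current set with parameter $n$.
3. Buy $n$ labels sequentially by maximum proxy variance.

The last step converts a small excess risk into attainment of the target.

Row normalization can move a refactorized Gram outside the accuracy band. The guarantees survive this change.

**Corollary 1 (one order serves nearby factorizations).** Consider a LoRA model with any ranks and any number of blocks, and with nonzero example gradients. Let $K$ be its normalized factor-gradient Gram. Refactorize each block as $(BQ,Q^{-1}A)$, where the squared singular values of each $Q$ lie in $[(1+\delta)^{-1},1+\delta]$ and $\delta\le1/8$. The upper bounds of Theorems 1 and 2 hold simultaneously for all the resulting normalized Grams $C$.

## 5 Comparing Acquisition Rules

**Theorem 3 (neither prediction nor randomness suffices alone).** Let $\sigma=1$.

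**(a)** For $t\ge c_0k$, every minimizer of $T_K$ among sets of size $t$ has excess risk $O(\delta^4\sqrt{k/t})$ over $R^*_C(k)$, on every $\delta$-accurate pair.

**(b)** There is an absolute $c>0$ with the following property. Whenever $k\le t\le c(\delta^4N)^{2/3}k^{1/3}$, some unit-diagonal $\delta$-accurate pair gives every such minimizer excess risk $\Omega(\delta^4\sqrt{k/t})$. The same holds for greedy reduction of $T_K$, under any tie rule. Both methods have worst-case cost ratio $\Omega((\delta^4N)^{2/3})$.

**(c)** For $t\ge k$, the worst-case excess risk of uniform sampling over all pool sizes is $\Theta(k/t)$, even when $K=C$.

**(d)** For $n\ge c_0k$, buying $n$ labels by exchange and then $n$ uniformly has expected excess risk $O(\delta^4k/n)$ on every $\delta$-accurate pair. If $K$ is inaccurate, the expected excess is still at most $4k/n$, provided $C_{ii}\le1$.

Table 1: **Worst-case excess risk of $t$ labels over the best $k$.** Noise variance is one, $0<\delta\le1/4$, $t\ge c_0k$, and pool size is unrestricted.

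| Rule | Excess risk |
|---|---|
| Maximum variance (Anonymous, 2026) | above $1/16$ at $k=1$, for every fixed $t$ |
| Uniform sampling | $\Theta(k/t)$ |
| Exact proxy-risk minimization | $\Theta(\delta^4\sqrt{k/t})$ |
| Half exchange, half uniform | $\Theta(\delta^4k/t)$ |
| Best possible rule | $\Theta(\delta^4k/t)$ |

## 6 Related Work

**LoRA acquisition.** Anonymous (2026) supplies the model, the accuracy condition and the rank-one embedding used in Proposition 1. Its lower bounds concern variance and information objectives. Its positive guarantee for the variance rule assumes comparable predictive reach across candidates and leaves a risk slack. Our lower bounds cover all rules, and our upper bounds need no reach assumption.

**Design with a known covariance.** Greedy Bayesian design has been analyzed through approximate submodularity (Bian et al., 2017; Chamon & Ribeiro, 2017). Mussmann (2026) proves a risk ratio that is linear in the largest initial leverage, and shows that this dependence is tight. Dereziński et al. (2020) obtain a $1+\epsilon$ ratio once the budget is large relative to an effective dimension. Our exchange step is a variant of the method of Fedorov (1972), analyzed for classical design by Madan et al. (2019). These methods optimize the supplied covariance. Theorem 3(b) shows that even exact optimization misses the minimax rate.

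**Column selection.** At $\sigma=0$, $T_C(S)$ is the trace error of a Nyström approximation. The $k/t$ sampling rate goes back to Frieze et al. (2004). Our Lemma 1 is a noisy form of the residual-sampling arguments of Deshpande et al. (2006) and Chen et al. (2025). Altschuler et al. (2016) compare greedy selection with the best column subset. Cost-preserving sketches transfer an objective with first-order relative loss (Cohen et al., 2015). Here, oversampling yields a fourth-order additive loss against the best subset of an unseen matrix.

**Misspecification and randomized acquisition.** Cuong et al. (2016) study Bayesian active learning under a perturbed prior. Pourhabib (2026) treats greedy selection with a misspecified stationary kernel. Tang et al. (2025) argue for combining informativeness with representativeness. Prediction-oriented acquisition (Bickford Smith et al., 2023) and stochastic acquisition (Kirsch et al., 2023) are established approaches, and Theorem 3 gives a minimax reason to combine them. Our derandomization uses an exponential potential in the manner of Raghavan (1988). Lemma 3(c) is a version of Wielandt's inequality on the distortion of angles (Horn & Johnson, 2013).

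## 7 Discussion

The results isolate the cost of selecting with a proxy. A learner that also predicts with $K$ incurs a separate relative loss of order at most $\delta^2$ (Anonymous, 2026, Appendix A.2).

Spreading uses the fact that the prediction targets are the pool inputs. We make no claim for an unrelated target distribution or for neural training beyond the Gaussian model. The construction that is uniform in the noise level uses exhaustive search; efficiency and exact-target costs are established at unit noise. The constants are not optimized.

## 8 Conclusion

In Gaussian pools with bounded prior and noise variances, a constant factor more labels reduces the price of covariance error from first to fourth order. With unit prior variances and unit noise, accuracy of order $N^{-1/4}$ is necessary and sufficient for a bounded label-cost ratio. A rule attains these limits by optimizing predicted risk and also sampling the uncertainty that this optimization leaves behind.

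## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS

**Reading guide.** Appendices A.1–A.3 prove Proposition 2. Appendix A.4 derives the upper bounds of Theorems 1 and 2, and Appendix A.5 proves their lower bounds. Appendix A.6 proves Theorem 3. Appendix A.7 treats LoRA.

Eigenvalues $\lambda_j$ are in decreasing order, with $\lambda_j=0$ for $j>N$. The matrix $P_S$ projects onto the coordinates $S$, and $M^+$ is the pseudoinverse. We read $0/0$ as zero. Uniform purchases are drawn without replacement and stop if the pool is exhausted.

### A.1 Gaussian conditioning

We use four standard facts.

**Monotonicity and accuracy.** We have

$$z^\top M_Sz=\min_{\operatorname{supp}w\subseteq S}\{(z-w)^\top M(z-w)+\sigma^2\|w\|^2\}.$$

Hence $M_S$ decreases as $S$ grows, and

$$(1-\delta)C_S\preceq K_S\preceq(1+\delta)C_S.\tag{1}$$

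**Updates.** If $D\cap S=\varnothing$ and $Q=M_S$, then

$$M_{S\cup D}=Q-Q[:,D]\,(Q[D,D]+\sigma^2I)^+\,Q[D,:].\tag{2}$$

**Purchased coordinates.** By (2),

$$M_S[S,S]=\sigma^2M[S,S](M[S,S]+\sigma^2I)^+\preceq\sigma^2I.$$

Therefore $\|M_S^{1/2}P_SM_S^{1/2}\|\le\sigma^2$, and

$$M_SP_SM_S\preceq\sigma^2M_S.\tag{3}$$

**Convexity.** Let $\sigma=1$. The function

$$w\mapsto\operatorname{tr}\big[K(I+K^{1/2}\operatorname{diag}(w)K^{1/2})^{-1}\big]$$

is convex on $w\ge0$. At the indicator of $S$, its value is $T_K(S)$ and its $i$th partial derivative is $-u_i$, where $u_i=\|K_Se_i\|^2$. Evaluating the tangent bound at $O$ and at $S\cup O$ gives

$$T_K(O)-T_K(S)\ge\sum_{i\in S\setminus O}u_i-\sum_{i\in O\setminus S}u_i,\qquad g_K(O\mid S)\le\sum_{i\in O\setminus S}u_i.\tag{4}$$

### A.2 Spreading

Define

$$V^*(L,r,n)=\max\left\{2\sigma^2r,\ \frac{L}{1+nL/(4Nr)}\right\}.$$

**Lemma 1 (an average purchase).** Let $M\succeq0$ have diagonal at most one. Let $W$ be an orthogonal projector of rank $r$, and put $V(S)=\operatorname{tr}(WM_S)$. Then

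$$\sum_{j\notin S}[V(S)-V(S\cup\{j\})]\ge\tfrac12\left[V(S)^2/r-\sigma^2V(S)\right].\tag{5}$$

Starting from $V(S)=L$, a further $n$ uniform purchases give $\mathbb EV\le V^*(L,r,n)$.

*Proof.* By (2), purchasing $j$ lowers $V$ by

$$\frac{\|WM_Se_j\|^2}{M_S[j,j]+\sigma^2}\ge\tfrac12\|WM_Se_j\|^2.$$

Over all $j$, the squared norms sum to $\|WM_S\|_F^2\ge\|WM_SW\|_F^2\ge V^2/r$. By (3), those with $j\in S$ sum to at most $\sigma^2V$. This proves (5).

If the pool is exhausted, then $V\le\sigma^2r$. Otherwise, let $v_s$ be the expectation after $s$ purchases. Equation (5) and Jensen's inequality give

$$v_s-v_{s+1}\ge\frac{v_s^2/r-\sigma^2v_s}{2N}.$$

If $v_n>2\sigma^2r$, the right side is at least $v_s^2/(4Nr)$ for all $s<n$. Then $1/v_{s+1}-1/v_s\ge1/(4Nr)$, and summing proves the claim. ∎

Fix $S^\circ$ and $n$. Let

$$\mathcal R=\{\min(2^j,N):0\le j\le\lceil\log_2n\rceil\}.$$

For $r\in\mathcal R$, let $W_r$ project onto $r$ leading eigenvectors of $K_{S^\circ}$. Put $V_r(S)=\operatorname{tr}(W_rK_S)$ and $L_r=V_r(S^\circ)$.

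**Lemma 2 (all ranks at once).** A deterministic procedure adds at most $8n$ labels to $S^\circ$ and achieves $V_r\le V^*(L_r,r,n)$ for every $r\in\mathcal R$.

*Proof.* Let $m=|\mathcal R|\le\lceil\log_2n\rceil+1$, so that $m^2\le4n$. Call $r$ *active* while its target is unmet. For an active rank, put

$$z_r=\frac{4Nr}{n}\left(\frac1{V_r}-\frac1{L_r}\right).$$

This quantity starts at zero and never decreases. A purchase that makes $V_r=0$ counts as an infinite increase.

Activity implies $z_r<1$ and $V_r>2\sigma^2r$. By (5), an average unpurchased label then lowers $V_r$ by at least $V_r^2/(4Nr)$. The average increase of $z_r$ is therefore at least $1/n$.

While an active rank remains, proceed as follows.

- If some label raises an active $z_r$ by at least $1/m$, buy it. This happens at most $m$ times per rank, hence at most $4n$ times in total.
- Otherwise, buy the label minimizing the new value of $\Psi=\sum_{r\text{ active}}e^{-mz_r}$.

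In the second case all increments are below $1/m$. Since $e^{-y}\le1-y/2$ on $[0,1]$, averaging shows that the step multiplies $\Psi$ by at most $1-m/(2n)$.

The potential starts at no more than $m$ and never increases. After $4n$ steps of the second kind, it is at most $me^{-2m}\le e^{-m}$. An active rank would contribute more than $e^{-m}$, so none remains. ∎

### A.3 Proof of Proposition 2: transferring gains

For $Q\succeq0$, define

$$h_r(Q)=\sum_{j\le r}(\lambda_j(Q)-16\sigma^2)_+.$$

This is monotone in $Q$, and $h_{pr}\le p\,h_r$ for integers $p\ge1$. Adding $P\succeq0$ lowers no eigenvalue and raises their sum by $\operatorname{tr}P$. Hence $h_r(Q+P)\le h_r(Q)+\operatorname{tr}P$.

**Lemma 3 (proxy gains and true gains).** Let $|D|\le b$, $g=g_K(D\mid S)$ and $g'=g_C(D\mid S)$.

**(a)** $g'\le\frac52\delta^2h_b(K_S)+32g+20\delta^4b$.

**(b)** $g\lesssim g'+\delta^2h_b(K_{S\cup D})+\delta^4b$.

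**(c)** Let $W$ be an orthogonal projector, $L=\operatorname{tr}(WK_S)$ and $\gamma=L-\operatorname{tr}(WK_{S\cup D})$. Then

$$g'\ge\tfrac34\left(\sqrt\gamma-\tfrac43\delta\sqrt L\right)_+^2.$$

*Proof.* We may assume $D\cap S=\varnothing$. Put $Q=K_S$ and $Q'=C_S$. By (1),

$$Q'=Q+Q^{1/2}EQ^{1/2}$$

for a symmetric $E$ with $\|E\|\le\delta/(1-\delta)\le4\delta/3$. Set

$$Z=I[:,D]\,\big((Q[D,D]+\sigma^2I)^+\big)^{1/2},\qquad Y=Q^{1/2}Z.$$

The matrices $Q[D,D]+\sigma^2I$ and $Q'[D,D]+\sigma^2I$ have the same range and satisfy the comparison in (1). Inverting on that range and using (2) gives

$$g=\|QZ\|_F^2,\qquad\tfrac34\|Q'Z\|_F^2\le g'\le\tfrac54\|Q'Z\|_F^2,\qquad Q'Z=QZ+Q^{1/2}EY.\tag{6}$$

Let $a_j$ be the eigenvalues of $Q[D,D]$. The squared singular values of $Y$ are $s_j=a_j/(a_j+\sigma^2)\le1$. Keeping only the rows $D$ of $QZ$ gives

$$g\ge\sum_j\frac{a_j^2}{a_j+\sigma^2}\ge\sigma^2\sum_js_j^2.$$

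By Cauchy–Schwarz and $\sigma\le1$, it follows that $\sigma^2\sum_js_j\le\sqrt{bg}$.

Let $\eta=\|Q^{1/2}EY\|_F$. Von Neumann's trace inequality gives

$$\eta^2\le\|E\|^2\sum_j\lambda_j(Q)s_j\le\tfrac{16}9\delta^2\left[h_b(Q)+16\sqrt{bg}\right].\tag{7}$$

For (a), equations (6) and (7) yield

$$g'\le\tfrac54(\sqrt g+\eta)^2\le\tfrac54\left(9g+\tfrac98\eta^2\right)\le\tfrac{45}4g+\tfrac52\delta^2h_b(Q)+40\delta^2\sqrt{bg}.$$

The last term is at most $20g+20\delta^4b$.

For (b), use $g\le\frac83g'+2\eta^2$ and $h_b(Q)\le h_b(K_{S\cup D})+g$. Since $\delta\le1/4$,

$$g\le\tfrac83g'+\tfrac{32}9\delta^2h_b(K_{S\cup D})+\tfrac29g+\tfrac{512}9\delta^2\sqrt{bg}.$$

The last term is at most $g/4+(512/9)^2\delta^4b$. Move the multiples of $g$ to the left.

For (c), note that $\|WQZ\|_F^2=\gamma$ and

$$\|WQ^{1/2}EY\|_F\le\|WQ^{1/2}\|_F\|E\|\le\tfrac43\delta\sqrt L.$$

Apply (6) with $\|Q'Z\|_F\ge\|WQ'Z\|_F$. ∎

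**Lemma 4 (spreading pays for large eigenvalues).** Let $G_1$ be the true gain of spreading from $S^\circ$ with parameter $n$. For $1\le r\le n$,

$$3\delta^2h_r(K_{S^\circ})\le G_1+1152\,\delta^4Nr/n.$$

For $n$ uniform purchases, the same holds with $\mathbb EG_1$.

*Proof.* Let $r'$ count the indices $j\le r$ with $\lambda_j(K_{S^\circ})>16\sigma^2$. If $r'=0$, the left side is zero. Otherwise, choose $q\in\mathcal R$ with $r'\le q<2r'$, and put $L=L_q$. Then $L\ge h_r(K_{S^\circ})$ and $L\ge8\sigma^2q$.

If $L\le192\delta^2Nq/n$, the claim follows from $q\le2r$. Otherwise, since $\delta\le1/4$,

$$V^*(L,q,n)\le L\max\left\{\frac14,\frac1{1+48\delta^2}\right\}\le(1-12\delta^2)L.$$

Lemmas 2 and 3(c) now give

$$G_1\ge\tfrac34\left(\sqrt{12}-\tfrac43\right)^2\delta^2L\ge3.4\,\delta^2L\ge3\delta^2h_r(K_{S^\circ}).\tag{8}$$

For uniform purchases, Lemma 1 gives $\mathbb E\gamma\ge12\delta^2L$. The bound in Lemma 3(c) is convex and nondecreasing in $\gamma$, so Jensen's inequality gives (8) for $\mathbb EG_1$. ∎

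**Proof of Proposition 2.** Fix $|O|\le k$, and abbreviate $h_r=h_r(K_{S^\circ})$. Put

$$G=g_C(S^\circ\mid O)+g_C(S'\mid S^\circ),\qquad x=g_K(S^\circ\mid O)+g_K(S\mid S^\circ).$$

Expanding the gains shows that

$$T_C(S')-T_C(O)=g_C(O\mid S^\circ)-G.\tag{9}$$

Also $x\ge T_K(O)-T_K(S)$, so stability gives $g_K(O\mid S^\circ)\le\varepsilon x$. Since $G\ge G_1$, Lemma 4 gives

$$3\delta^2h_r\le G+1152\,\delta^4Nr/n\qquad(1\le r\le n).\tag{10}$$

Apply Lemma 3(b) to both terms of $x$, with $b=\min(11n,N)$. In each case the final set contains $S^\circ$, so the eigenvalue term is at most $h_{11n}\le11h_n$. The two corresponding true gains sum to at most $G$. With (10) at $r=n$, this gives

$$x\le c_1(G+\delta^4N)$$

for an absolute constant $c_1$.

Now apply Lemma 3(a) to $O$, followed by (10) at $r=k$:

$$g_C(O\mid S^\circ)\le\tfrac56G+960\,\delta^4Nk/n+32c_1\varepsilon(G+\delta^4N)+20\delta^4k.\tag{11}$$

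Choose $\varepsilon_0=1/(1024c_1)$, so that the total coefficient of $G$ is below one. Substitute into (9), use $n\le N$, and divide by $N$.

For uniform purchases, the same argument applies with $\mathbb EG$ in place of $G$. ∎

### A.4 Upper bounds in Theorems 1 and 2

**Proof of Theorem 1(a).** If $t\ge N$, buy the pool. Otherwise, set $p+1=\lfloor t/(9k)\rfloor$ and $n=(p+1)k$.

Start from $S_0=\varnothing$. For $j=0,\ldots,p$, obtain $S_{j+1}$ from $S_j$ by adding a set of at most $k$ labels with the largest proxy gain. Call that gain $a_j$. Put $S=S_{p+1}$. Let $S^\circ=S_j$, where $j\in\{1,\ldots,p\}$ minimizes $a_j$.

The set $S_1$ is proxy-optimal at budget $k$. Thus every $|O|\le k$ satisfies

$$T_K(O)-T_K(S)\ge T_K(S_1)-T_K(S)=\sum_{i=1}^pa_i\ge p\,g_K(O\mid S^\circ).$$

The pair is therefore $(k,1/p)$-stable. For $c_0$ large, $1/p\le\varepsilon_0$, and both $1/p$ and $k/n$ are $O(k/t)$. Proposition 2 gives the result with at most $9n\le t$ labels. ∎

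For the rest of this subsection, $\sigma=1$.

**The exchange procedure.** Given earlier purchases $S_0$, choose any $n$ other points $F$ and put $S=S_0\cup F$. Let $i\in F$ minimize $u_i=\|K_Se_i\|^2$, and let $j\notin S$ maximize $u_j$. If $u_j>16u_i$, replace $i$ by $j$ and repeat. Otherwise, stop and buy $F$.

**Lemma 5 (exchange gives stability).** Each swap strictly lowers $T_K$. For rational $K$, the number of swaps is polynomial in the input length. At termination, let $u=\max_{j\notin S}u_j$, with $u=0$ if $S=[N]$. For $n\ge64k$ and $|O|\le k$,

$$T_K(O)-T_K(S)\ge nu/32,\qquad g_K(O\mid S)\le ku.\tag{12}$$

In particular, the pair $S^\circ=S$ is $(k,32k/n)$-stable.

*Proof.* Consider a swap, and put $Q=K_{S\setminus\{i\}}$. By (2),

$$K_Se_i=\frac{Qe_i}{1+Q_{ii}},\qquad Qe_j=K_Se_j+Q_{ij}K_Se_i.$$

Removing $i$ costs $(1+Q_{ii})u_i\le u_j/8$. Since $|Q_{ij}|\le1$, we have $\|Qe_j\|\ge\frac34\sqrt{u_j}$. Adding $j$ thus gains at least $9u_j/32$, and the net improvement is at least $5u_j/32$.

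By (4), the gap $T_K(S)-T_K([N])$ is at most $Nu_j$. Each swap therefore multiplies it by at most $1-5/(32N)$. For rational $K$, this gap is a rational number of polynomial bit length, and it is at most $N$. This bounds the number of swaps.

At termination, at least $n-k$ points of $S\setminus O$ have $u_i\ge u/16$. Equation (4) and the inequality $(n-k)/16-k\ge n/32$ give (12). ∎

**Proof of Theorem 2(a).** Phase $n$ buys at most $10n$ labels. Hence fewer than $11n$ have been bought after its exchange step, and fewer than $20n$ at its end.

For $t<N$, take the largest power of two $n$ with $20n\le t$. Then $n>t/40$, and phase $n$ ends within the budget. Apply Lemma 5 and Proposition 2 to this phase. Later purchases cannot increase risk. The case $t\ge N$ is immediate. ∎

**Proof of Theorem 2(b), first bound.** Let $n$ be the least power of two that is at least $c_2(k+\delta^2\sqrt{Nk}/\tau)$, where $c_2$ is a large absolute constant. If $20n>N\tau$, the cost is at most $N<20n/\tau$, which suffices.

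Otherwise, after spreading in phase $n$,

$$T_C\le N\tau+O(\delta^4Nk/n).$$

Suppose that $T_C(S)>N\tau$ at some point of the variance step. Each purchased point has true variance at most $1/2$, and $|S|\le N\tau$. Some unpurchased point therefore has true variance at least $\tau/2$.

By (1), the selected point has true variance $d\ge\frac35\cdot\frac\tau2$. Its true gain is at least $d^2/(1+d)\ge\tau^2/25$. For $c_2$ large, $n\tau^2/25$ exceeds the remaining excess. The target is thus reached within $20n$ labels. Since $\tau\le1$, the bound follows.

**Second bound.** Let $O$ attain $\tau$ with $k$ labels. Put $J=C^{1/2}P_OC^{1/2}$ and $\Lambda=\|C_O\|$. Since $\operatorname{tr}J\le k$ and $C_O=C^{1/2}(I+J)^{-1}C^{1/2}$,

$$N\Delta\le g_C(O\mid\varnothing)=\operatorname{tr}\left[J\,(I+J)^{-1/2}C(I+J)^{-1/2}\right]\le k\Lambda.$$

If $N<4k/\Delta$, buying the pool suffices. Otherwise $\Lambda\ge4$.

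Apply Lemma 1 to $M=C$, starting from $O$, with $W$ projecting onto a leading eigenvector of $C_O$. Some set of at most $\lceil4k/\Delta\rceil$ further labels lowers the variance in that direction to at most $\Lambda/2$. Hence $k'=k+\lceil4k/\Delta\rceil\le6k/\Delta$ satisfies

$$R^*_C(k')\le\tau-\frac{\Delta}{2k}.$$

By part (a) at budget $k'$, the order reaches $\tau$ within $O(k'+\delta^4k'k/\Delta)$ labels. ∎

**Proof of Theorem 2(c).** Here $R_C(\varnothing)=1$. For $\tau\ge1/2$, use the first bound in (b) and $\sqrt k\le k$. For $\tau<1/2$, we have $\Delta>1/2$. The second bound and the trivial bound $N$ then give

$$\operatorname{cost}(\tau)\lesssim k+\min\{N,\delta^4k^2\}\le k+\delta^2k\sqrt N.\qquad∎$$

### A.5 Lower bounds for all rules

A *group model* consists of independent groups. Within each group,

$$f_i=\alpha_i\zeta_0+\sqrt{1-\alpha_i^2}\,\zeta_i,$$

where the $\zeta$ are independent standard Gaussians. All loadings $\alpha_i$ lie in $[0,\beta]$, with $\beta=\delta/4$. Points outside the groups are independent standard Gaussians. Such a covariance has unit diagonal and is at least $(1-\beta^2)I$.

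**Lemma 6 (one loading can be concealed).** Two group models with the same groups that differ in at most one loading per group form a $\delta$-accurate pair.

*Proof.* It suffices to treat one group. Let $x_i$ and $x_i'$ be the coefficient vectors under $C$ and $K$, and suppose they differ only at $i=h$.

Let the linear map $\Phi$ fix $e_0$ and every $e_i$ with $i\ne h$, and send $x_h$ to $x_h'$. Then $\Phi x_i=x_i'$ for all $i$, and

$$\|\Phi-I\|=\frac{\|x_h'-x_h\|}{\sqrt{1-\alpha_h^2}}\le\frac{\arcsin\beta}{\sqrt{1-\beta^2}}\le\frac\beta{1-\beta^2}\le\frac\delta3.$$

Thus $(1-\delta/3)^2C\preceq K\preceq(1+\delta/3)^2C$, which implies the claim. ∎

**Proof of Theorem 1(b).** Take $k$ groups of size $n=\lfloor N/k\rfloor$, so that $nk\ge N/2$. Put $a=\beta^2k/(32t)$.

In $K$, every loading is $\sqrt a$. In $C$, one hub in each group has loading $\beta$. The hubs are chosen independently and uniformly. By Lemma 6, every resulting pair is $\delta$-accurate.

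*The oracle.* A hub's column of $C$ has squared norm

$$H=1+(n-1)a\beta^2\ge na\beta^2.$$

Buying the $k$ hubs gains $kH/(1+\sigma^2)\ge kH/2$.

*Finding hubs.* Condition on the rule's randomness, its transcript and the hubs of all other groups. Condition also on the event that no earlier query in a given group was its hub. The joint law of that group's observed labels is the same for every remaining hub location. Its hub is therefore uniform over its unqueried points.

A query made after at most $n/2$ earlier queries in its group thus finds the hub with probability at most $2/n$. At most $2t/n$ groups receive more than $n/2$ queries. The expected number of purchased hubs is at most $4t/n$.

*The rule's gain.* Every other column has squared norm at most $2+na^2$. Since $C\succeq I/2$, equation (2) gives $g_C(S\mid\varnothing)\le2\sum_{i\in S}\|Ce_i\|^2$. Therefore

$$\mathbb E\,g_C(S\mid\varnothing)\le4t+2tna^2+\frac{8tH}n\le kH\left(\frac18+\frac1{16}+\frac1{16}\right).$$

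The first term uses $t\le\beta^2\sqrt{Nk/2}/32$. The second uses the definition of $a$. The third uses $t\le N/256$. Both restrictions on $t$ follow from the hypothesis.

Averaged over the hubs, the excess risk is at least

$$\frac{kH}{4N}\ge\frac{a\beta^2}8=2^{-16}\delta^4k/t.$$

Some fixed placement of the hubs attains this bound. ∎

**The converse in Theorem 2.** Put $t=\lfloor2^{-10}\delta^2\sqrt{Nk}\rfloor$.

If $t\ge k$, take the pair from Theorem 1(b) and $\tau=R^*_C(k)$. The rule's cost exceeds $t$. Since $C\succeq(1-\beta^2)I$, we have $\tau\ge(1-\beta^2)/(2-\beta^2)\ge1/3$.

If $t<k$, take $K=C=I$ and $\tau=1-k/(2N)$. Every rule then costs $k$.

In both cases the cost is $\Omega(k+\delta^2\sqrt{Nk})$. ∎

### A.6 Proof of Theorem 3: standard rules

**(a) Exact minimization.** A minimizer $S$ admits no improving swap, so (12) holds with $n=t$. Fix $|O|\le k$. Put $x=g_K(S\mid O)$ and $G=g_C(S\mid O)$. By (12),

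$$u\le32x/t,\qquad g_K(O\mid S)\le32kx/t.$$

For a unit eigenvector $\phi$ of $K_S$ with eigenvalue $\lambda$, equation (3) gives $\lambda^2-\lambda\le\|(I-P_S)K_S\phi\|^2$. Summing over the eigenvalues above $16$,

$$\sum_j(\lambda_j(K_S)-16)_+^2\le\|(I-P_S)K_S\|_F^2\le Nu.$$

Hence $h_r(K_S)\le\sqrt{32rNx/t}$.

Lemma 3(b) now gives $x\lesssim G+\delta^2\sqrt{Nx}+\delta^4N$, and so $x\lesssim G+\delta^4N$. Lemma 3(a) gives

$$g_C(O\mid S)\lesssim\delta^2\sqrt{kNx/t}+kx/t+\delta^4k\lesssim\sqrt{k/t}\,(G+\delta^4N).$$

For $t\ge c_0k$, the coefficient of $G$ is at most one. Since $T_C(S)-T_C(O)=g_C(O\mid S)-G$, the claim follows.

**(b) Decoys.** The hypotheses imply $t\le c^{3/2}\delta^4N$. We use two kinds of groups.

- There are $t$ *decoy* groups of size $n'=\lfloor N/(2t)\rfloor$. Ordinary points have squared loading $a'=\beta^2/16$. One decoy per group has loading $\beta$ in $K$ and zero in $C$.
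- There are $k$ *real* groups of size $n=\lfloor N/(2k)\rfloor$. In $K$, every squared loading is $a=a'\sqrt{n'/n}$. In $C$, one hub per group has loading $\beta$.

Lemma 6 gives accuracy. Put $v=n'a'^2=na^2$. For $c$ small, $v\ge1$.

Under $K$, the decoys are independent, and each gains

$$\tfrac12[1+(n'-1)a'\beta^2]\ge8v.$$

Conditioning on any set of decoys leaves all entries of $K$ nonnegative and no larger. Every non-decoy column then has squared norm at most $2+v\le3v$. By (4), any $\ell$ non-decoys add at most $3v\ell$.

Consequently, at every budget up to $t$, exact minimization and greedy selection buy only decoys. Their true gain is at most $t/2$.

Using $n\ge N/(4k)$ and $n'\ge N/(4t)$, the true gain of the $k$ hubs is at least

$$\tfrac12kna\beta^2=\tfrac1{32}k\beta^4\sqrt{nn'}\ge\tfrac1{128}\beta^4N\sqrt{k/t}.$$

For $c$ small, this is at least $t$. The excess risk is therefore $\Omega(\delta^4\sqrt{k/t})$ at every budget up to $t$. Taking $k=1$, the largest admissible $t$ and $\tau=R_C^*(1)$ gives the cost ratio. If no $t\ge1$ is admissible, that bound is trivial.

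**(c) Uniform sampling.** Assume $t\le N$. Let $W$ project onto $k$ leading eigenvectors of $C$.

For $|O|\le k$, the matrix $C-C_O$ has rank at most $k$ and lies between $0$ and $C$. Thus $g_C(O\mid\varnothing)\le\operatorname{tr}(WC)$. Also $g_C(S\mid\varnothing)\ge\operatorname{tr}(WC)-\operatorname{tr}(WC_S)$. Hence

$$T_C(S)-T_C(O)\le\operatorname{tr}(WC_S).$$

By Lemma 1, after $t$ uniform purchases from any starting set, the right side has expectation at most $4Nk/t$.

For the lower bound, apply Theorem 1(b) with $\delta=1/4$ and $N$ large. Uniform sampling ignores the proxy, so the bound persists when $K$ is replaced by $C$.

**(d) The combined rule.** Lemma 5 and the uniform version of Proposition 2 give the first bound. The argument for (c) gives the second. ∎

### A.7 LoRA realizations and refactorizations

**Proof of Proposition 1.** The matrices

$$M_L=\frac{(1+\delta)C-K}{2\delta},\qquad M_R=\frac{K-(1-\delta)C}{2\delta}$$

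are positive semidefinite with diagonal $1/2$. They satisfy

$$M_L+M_R=C,\qquad(1-\delta)M_L+(1+\delta)M_R=K.$$

Choose vectors $\ell_i$ and $r_i$ with Grams $M_L$ and $M_R$. Choose unit vectors $e_L$ and $e_R$ orthogonal to the respective spans.

Following Anonymous (2026), use inputs $X_i=\ell_ie_R^\top+e_Lr_i^\top$ and the model $b^\top X_ia$. The teacher has $b=e_L+\theta_L$ and $a=e_R+\theta_R$, with $\theta_L,\theta_R$ independent standard Gaussians on those spans. Its means are $\theta_L^\top\ell_i+\theta_R^\top r_i$, with covariance $C$.

At the checkpoint $(ce_L,e_R/c)$, the factor gradient is $(\ell_i/c,\,cr_i)$. Its normalized Gram is

$$\frac{2(M_L+c^4M_R)}{1+c^4}.$$

This equals $C$ at $c=1$ and $K$ at $c^4=(1+\delta)/(1-\delta)$. ∎

**Proof of Corollary 1.** Refactorization maps factor gradients $(g_B,g_A)$ to $(g_BQ^{-\top},Q^\top g_A)$. It therefore changes the squared norm of every linear combination of gradients by a factor in $[(1+\delta)^{-1},1+\delta]$.

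Let $\widetilde C$ be the Gram of the new gradients, each divided by its *old* norm. Then

$$(1+\delta)^{-1}\widetilde C\preceq K\preceq(1+\delta)\widetilde C,\qquad d_i:=\widetilde C_{ii}\in[(1+\delta)^{-1},1+\delta].$$

The rescaled means $\sqrt{d_i}f_i$ have covariance $\widetilde C$ and noise variances $\sigma^2d_i$. Both the prior and the noise are within a factor $1+\delta$ of the proxy's. The variational formula in Appendix A.1 gives the same comparison after conditioning. Equations (1) and (6), and hence Lemma 3, hold for the rescaled model.

Undoing the rescaling changes each true gain by a factor of at most $1+\delta\le9/8$. Lemma 4 survives because $3.4/(9/8)>3$ in (8). In (11), the coefficient $5/6$ becomes at most $15/16$. The term $32c_1\varepsilon$ becomes at most $(9/8)^2/32<1/16$. The coefficient of $G$ stays below one, so Proposition 2 holds.

The only other comparison between $K$ and $C$ occurs in the variance step. Proxy and true posterior variances now agree within a factor $(9/8)^2$. The selected point has at least $(8/9)^4>3/5$ of the largest unpurchased true variance, as that step requires. ∎
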